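# MIXED 0-1 PROGRAMS WITH RANDOMLY PLACED CONTINUOUS VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of maximizing $cx$ subject to $m$ inequalities $Ax\le b$ and $x\in[0,1]^n$, where the variables outside a set $C$ must be 0 or 1. The data $A,b,c$ are arbitrary. Only $C$ is random: it contains each index independently, with a known probability of at least $p>0$. With any prescribed probability below one, the problem has a branch-and-bound tree of $\exp(\tilde O(m^5/p))$ nodes, regardless of $n$ and of the coefficients. With the same probability, a randomized algorithm finds an exact optimum by solving $\exp(\tilde O(m/p+m^2))$ linear programs. For $p=m^{-\alpha}$, with $\alpha$ a fixed positive integer, the latter exponent is optimal up to logarithmic factors under the randomized exponential time hypothesis. We also consider the multiple-choice continuous knapsack instances that Ibaraki, Hasegawa, Teranaka and Iwase designed to be difficult, and show that their best-bound search trees are bounded in probability as $n\to\infty$.

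## 1. Introduction

Our subject is the mixed 0-1 program

$$P(C):\quad\text{maximize } cx \tag{1.1}$$

$$\text{subject to } Ax\le b,\quad 0\le x_j\le 1,\ j\in[n]=\{1,\dots,n\}, \tag{1.2}$$

$$x_j\in\{0,1\},\quad j\in I=[n]\setminus C. \tag{1.3}$$

Here $A$ has $m\ge1$ rows and columns $a_1,\dots,a_n$, and the entries of $A,b,c$ are unrestricted. After the data are fixed, each $j$ is placed in $C$ independently with probability $p_j$, where

$$0<p\le p_j\le 1. \tag{1.4}$$

Algorithms are given $C$ and the $p_j$. Statements about running time refer to rational input.

For example, suppose that a ship with $m$ capacity limits is offered $n$ consignments. Most are crates, which must be taken whole, but a small random share are bulk goods, which can be divided. We ask whether that share makes exact optimization easy, whatever the weights and prices may be.

The question comes from Ibaraki, Hasegawa, Teranaka and Iwase [12]. Their multiple-choice continuous knapsack problem is NP-complete, yet on uniformly generated instances the number of branch-and-bound nodes hardly depended on $n$. On a structured family, called type C, it appeared to grow exponentially for one parameter setting. They closed by asking what makes some NP-complete problems so much easier than others. A feature of their problem is that some fractional solutions of the linear programming (LP) relaxation are feasible and others are not. Model (1.4) isolates this feature.

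Earlier explanations of tractability place assumptions on the numbers.

- For random packing programs with fixed $m$, Dey, Dubey and Molinaro [10] proved that branch-and-bound trees have polynomial size. Bounds $n^{\mathrm{poly}(m)}$ are known for Gaussian data and for certain logconcave and discrete distributions [4][5].
- Smoothed analysis [3][19] requires random perturbation of coefficients.
- Worst-case algorithms for few rows, both pure [7][11] and mixed [6][14], depend on the magnitude of entries of $A$. Bounds on the number of integrality constraints needed [18] depend on its subdeterminants.

To our knowledge, model (1.4) has not been analyzed. It permits equal weights, perfectly correlated profits and coefficients of very different scales. Nevertheless, for any fixed failure probability, we obtain the following bounds.

1. All but $(2/p)^{O(m)}$ integrality constraints can be discarded, and an optimum can be found by solving $\exp(\tilde O(m/p+m^2))$ LPs (Sections 5 and 6).
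2. Optimality can be certified by a tree that branches on single variables, uses only LP bounds, and has $\exp(O(m^5p^{-1}\ln^2(2/p)))$ nodes (Section 7).

Here $\tilde O$ hides powers of $\ln(2m/p)$. Neither bound involves $n$ or the data. By conditioning on the data, the bounds also hold for every distribution of $(A,b,c)$ that is independent of $C$.

Section 2 removes degeneracy. Section 3 gives a short argument for ordinary best-bound search, with a bound doubly exponential in $m$. Section 4 develops the probabilistic tools for the single-exponential bounds. Section 8 proves lower bounds exponential in $m/p$ for small $p$, and Section 9 returns to the type C instances.

## 2. Reduction to the Nondegenerate Case

Let $Q$ be the polytope (1.2), which we may assume nonempty. Let $z(C)$ be the optimal value of $P(C)$, where infeasible problems have value $-\infty$. A *branch-and-bound tree* splits each internal node by $x_j=0$ or $x_j=1$ for some $j\in I$. It *solves* $P(C)$ if the LP value of every leaf is at most $z(C)$.

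Replace $b_i$ by $b_i+\eta^i$, and then $c_j$ by $c_j+\zeta^j$, where $0<\zeta\ll\eta\ll1$. After this standard perturbation, each vertex of $Q$ has exactly $n$ tight constraints, distinct vertices have distinct objective values, and all $c_j\ne0$.

Consider the $3^n$ LPs obtained by fixing some variables to 0 or 1. For small $\eta,\zeta$, each keeps its feasibility status, and every strict inequality between their values is preserved. Since $z(C)$ is a maximum of such values, an optimal assignment of the integer variables for the perturbed problem is optimal for the original. Likewise, a tree solving the perturbed problem solves the original. The perturbation does not depend on $C$, and polynomially many bits suffice by Cramer's rule. We assume it throughout Sections 2–7.

For a vertex $v$ of $Q$, put

$$F(v)=\{j:0<v_j<1\},\qquad\text{so that } |F(v)|\le m.$$

The feasible set of $P(C)$ is a union of faces of $Q$. Its unique optimum $x(C)$ is therefore the best vertex $v$ with $F(v)\subseteq C$. In a tree that solves $P(C)$, it is the LP optimum of the best leaf. If $P(C)$ is infeasible, write $x(C)=\bot$ and $F(\bot)=\emptyset$. In both cases,

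$$F(x(C))\subseteq C'\subseteq C\quad\Longrightarrow\quad x(C')=x(C). \tag{2.1}$$

Each vertex $v$ determines a unique $\lambda(v)\in\mathbb R^m$ that vanishes on the slack rows and satisfies $c_j=\lambda(v)a_j$ for $j\in F(v)$. For $j\notin F(v)$, releasing the bound on $x_j$ gives an edge of $Q$. Along it the objective changes by $c_j-\lambda(v)a_j\ne0$ per unit of $x_j$. Define the *exceptions* of $v$ by

$$V(v)=\{j: v_j=0,\ c_j>\lambda(v)a_j\}\cup\{j:v_j=1,\ c_j<\lambda(v)a_j\},$$

and put $V(\bot)=\emptyset$. For $j\in V(v)$, the edge leads to a better vertex whose fractional coordinates lie in $F(v)\cup\{j\}$. Hence

$$V(x(C))\cap C=\emptyset. \tag{2.2}$$

## 3. A First Bound for Best-Bound Search

Best-bound search selects an open node of largest LP value. It stops if that LP is infeasible or its optimum $v$ satisfies (1.3). Otherwise, we branch on a variable of $F(v)$ already used for branching elsewhere in the tree, if there is one. If there is none, we use the smallest index in $F(v)\cap I$.

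**Theorem 3.1.** Let $B$ be the number of distinct branching variables. The tree has fewer than $2^{B+1}$ nodes, and under (1.4),
$$\Pr[B\ge k]\le(1-p^m)^k.$$

*Proof:* Reveal whether $j\in C$ only when the algorithm needs to know. If $F(v)$ contains a previous branching variable, nothing is revealed. Otherwise, examine the unrevealed members of $F(v)$ in order until an integer variable is found. Thus every variable revealed to be integer is a branching variable.

In a step of the second kind, all previously revealed members of $F(v)$ are continuous. With conditional probability at least $p^m$ the others are continuous too, and the whole search stops. If they are not, $B$ increases by one. This proves the tail bound. The node bound holds because no path uses a variable twice. □

For fixed failure probability this gives $2^{O(p^{-m})}$ nodes. The next four sections replace $p^{-m}$ by a polynomial in $m$ and $1/p$.

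## 4. Distribution of the Optimal Solution

Let $\pi(v)=\Pr[x(C)=v]$, where $v$ ranges over the vertices and $\bot$. Part (a) below says that few solutions carry most of the probability. It is a monotone analogue of the decision list compression theorem of Lovett, Wu and Zhang [17]. Part (b) is a proximity bound that does not depend on the coefficients. Its proof compares two sampling rates, as in Clarkson and Shor [9].

**Theorem 4.1.** Under (1.4),

(a) $\sum_v\sqrt{\pi(v)}\le(4/p)^{m/2}$;

(b) $\Pr[\,|V(x(C))|\ge k\,]\le2^me^{-pk/2}$ for every $k$.

*Proof:* Put $q_j=1-\sqrt{1-p_j}\ge p_j/2$. Write $C=C_1\cup C_2$, where $C_1,C_2$ are independent samples with probabilities $q_j$. Fix $v$ and put $F=F(v)$. By (2.1), the family
$$\mathcal D=\{X\subseteq[n]\setminus F: x(X\cup F)=v\}$$
is closed under taking subsets. Let $g=\Pr[C_1\setminus F\in\mathcal D]$ and $\pi'(v)=\Pr[x(C_1)=v]$. If $C\setminus F$ belongs to $\mathcal D$, then so do both $C_1\setminus F$ and $C_2\setminus F$. Therefore

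$$\pi'(v)=g\prod_{j\in F}q_j,\qquad \pi(v)\le g^2\prod_{j\in F}p_j. \tag{4.1}$$

Since $\sqrt{p_j}/q_j\le2/\sqrt p$, we get $\sqrt{\pi(v)}\le(2/\sqrt p)^m\pi'(v)$. Summing over $v$ proves (a).

By (2.2), all members of $\mathcal D$ avoid $V(v)$, so $g\le e^{-p|V(v)|/2}$. By (4.1), $\pi(v)\le2^mg\,\pi'(v)$. Summing over those $v$ with $|V(v)|\ge k$ proves (b). □

We also need to know that a few additional continuous variables may leave the optimum unchanged. Let $r$ be a positive integer, and put

$$\varepsilon=p/(2rm). \tag{4.2}$$

Let $R$ contain each index independently with probability $\varepsilon$. Call a fixed set $C$ *fragile* if
$$\Pr_R[z(C\cup R)>z(C)]\ge1-\frac1{2r}.$$
The next proof uses backward analysis [20].

**Theorem 4.2.** Under (1.4), $C$ is fragile with probability at most $2^{1-r}$.

*Proof:* Independently of $C$ and of the other indices, give each index at most one of $r$ colors, each with probability $\varepsilon$. The color classes $R_1,\dots,R_r$ are disjoint, and each is distributed as $R$. Let $\mathcal E$ be the event that $z(C\cup R_i)>z(C)$ for all $i$. Given a fragile $C$, it has probability at least $1/2$ by the union bound. It suffices to prove $\Pr[\mathcal E]\le2^{-r}$.

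Suppose that $\mathcal E$ occurs, and add any nonempty collection of color classes to $C$. The resulting optimum has value above $z(C)$, so it has a fractional coordinate outside $C$. Removing the class of that coordinate makes this unique optimum infeasible, and so strictly lowers the value. Repeating this, we find an ordering of the colors for which the sets
$$X_i=C\cup(\text{the first } i \text{ classes})$$
satisfy $z(X_0)<z(X_1)<\dots<z(X_r)$.

Now fix an ordering in advance and condition on $X_i,\dots,X_r$. An index $j\in X_i$ is absent from $X_{i-1}$ with probability
$$\frac{(1-p_j)\varepsilon}{p_j+(1-p_j)i\varepsilon}\le\frac\varepsilon p.$$
By (2.1), $z(X_{i-1})<z(X_i)$ requires this to happen for a member of $F(x(X_i))$. Its conditional probability is thus at most $m\varepsilon/p=1/(2r)$. Multiplying over $i=r,\dots,1$ and summing over orderings gives $\Pr[\mathcal E]\le r!\,(2r)^{-r}\le2^{-r}$. □

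## 5. Exact Solutions by Enumeration of Exceptions

Let $S$ be a fixed set containing all $j$ with $p_j<1$, so that $I\subseteq S$. Let $s\ge\max(|S|,2)$ and $0<\delta\le1/2$. Put

$$k=\Big\lceil\frac2p\Big(m+\ln\frac2\delta\Big)\Big\rceil,\quad K=k+m,\quad h=\Big\lceil\frac8p\Big(K+(2m+4)\ln(s+1)+\ln\frac2\delta\Big)\Big\rceil. \tag{5.1}$$

We use two standard facts. Open half-spaces cut at most $(s+1)^{m+2}$ different subsets from $s$ points in $\mathbb R^{m+1}$. Also, a sum $X$ of independent $[0,1]$-valued variables with mean at least $\nu$ satisfies the Chernoff bound

$$\Pr[X\le\nu/2]\le e^{-\nu/8}. \tag{5.2}$$

For $\lambda\in\mathbb R^m$, define $y(\lambda)\in\{0,1\}^S$ by setting $y_j=1$ exactly when $c_j>\lambda a_j$. Let $Y$ be the set of these patterns. Then $|Y|\le(s+1)^{m+2}$, and $Y$ can be listed with $s^{O(m)}$ LPs by extending patterns one coordinate at a time.

By Theorem 4.1(b), the optimum usually differs from some pattern in only a few places. Trying all such places would cost about $s^k$ steps per pattern. Instead we use dual multipliers to produce a short list of candidates, in the spirit of Clarkson [8].

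For $y\in Y$ and $W\subseteq I$, let $\mathcal B(y,W)$ be the set of $x\in[0,1]^n$ with $x_j=1-y_j$ on $W$ and $x_j=y_j$ on $I\setminus W$. The function $d_y(x)=\sum_{j\in S}|x_j-y_j|$ is affine on the cube.

**Algorithm ENUM$(S,\delta)$**

For each $y\in Y$, execute the following procedure with $W=\emptyset$. Return the best recorded point, or $\bot$ if there is none.

**E1:** Maximize $cx$ subject to $x\in\mathcal B(y,W)$ and $Ax\le b$. Record the optimum if it exists. If $|W|=k$, return.

**E2:** Solve the same LP with the additional constraint $d_y(x)\le K$. If it is feasible, put $\theta=1$. Otherwise put $\theta=0$, and maximize $-\xi$ subject to $x\in\mathcal B(y,W)$, $Ax\le b+\xi\mathbf1$ and $d_y(x)\le K$. In either case, let $\lambda\ge0$ and $\mu\ge0$ be optimal multipliers of the $m$ rows and the additional constraint.

**E3:** Put
$$H=\{j\in S:(1-2y_j)(\theta c_j-\lambda a_j)>\mu\}. \tag{5.3}$$
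If $|H|\le h$, call the procedure with $W\cup\{j\}$ for each $j\in(H\cap I)\setminus W$. □

The second LP of E2 is feasible because $|W|\le K$.

**Theorem 5.1.** ENUM solves at most $s^{O(m)}k^{O(k)}$ LPs. Under (1.4), it returns $x(C)$ with probability at least $1-\delta$.

*Proof:* There are $O(h^k)$ calls for each pattern. Since $h=O(k^2\ln s)$ and $(\ln s)^k\le k!\,s$, the count follows.

As $y\in Y$, $\theta$, $\lambda$ and $\mu$ vary, (5.3) produces at most $(s+1)^{2m+4}$ sets. This family does not depend on $C$. By (5.2) and the union bound, with probability at least $1-\delta/2$ all its members satisfy

$$|H\cap C|\le K\quad\Longrightarrow\quad|H|\le h. \tag{5.4}$$

By Theorem 4.1(b), $|V(x(C))|\le k$ with probability at least $1-\delta/2$. Assume both events.

All recorded points are feasible, so the answer is correct when $x(C)=\bot$. Otherwise, let $x^*=x(C)$, $V=V(x^*)\subseteq I$ and $y=y(\lambda(x^*))$. On $S$, the points $x^*$ and $y$ differ only in $V\cup F(x^*)$. Thus $x^*\in\mathcal B(y,V)$ and $d_y(x^*)\le K$. The call with $W=V$ records $x^*$. It remains to show that each call with $W\subsetneq V$ makes a call with one more element of $V$.

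For such a call, consider the affine function
$$\Phi(x)=\theta cx+\lambda(b-Ax)+\mu(K-d_y(x)).$$
The set $H$ consists of those $j\in S$ for which moving $x_j$ away from $y_j$ increases $\Phi$. By LP duality, the optimum $\hat x$ of E2 maximizes $\Phi$ on $\mathcal B(y,W)$, and $\Phi(\hat x)$ is the optimal value of E2. In particular, $\hat x_j=1-y_j$ for all $j\in H\cap C$. Hence $|H\cap C|\le d_y(\hat x)\le K$, and (5.4) gives $|H|\le h$.

Moreover,
$$\Phi(\hat x)<\theta cx^*\le\Phi(x^*).$$
For $\theta=1$, the strict inequality holds because $\hat x$ is feasible in $P(C)$ and differs from $x^*$. For $\theta=0$, it holds because the optimal $\xi$ is positive.

Resetting the coordinates of $x^*$ in $V\setminus W$ to $y_j$ gives a point of $\mathcal B(y,W)$, and therefore lowers $\Phi$. So some $j\in V\setminus W$ belongs to $H$, and E3 makes the required call. □

## 6. Construction of a Core of Bounded Size

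We now make $s$ independent of $n$. For $S\subseteq[n]$, write $\bar S=[n]\setminus S$. The relaxation $P(C\cup\bar S)$ keeps only the integrality constraints in $S$. Borrowing a term from [2], we call $S$ a *core*, although the variables outside it are relaxed rather than fixed.

The core must be chosen independently of $C$, so that $C\cup\bar S$ still obeys (1.4). We therefore build it from simulated instances. Put

$$L=\big\lceil 9\delta^{-2}(4/p^3)^m\big\rceil,\qquad\Lambda=m\ln\frac2p+\ln\frac2\delta. \tag{6.1}$$

**Algorithm CORE**

**C1:** Choose $\tau$ uniformly from $\{1,\dots,L\}$, and put $S_1=\emptyset$.

**C2:** For $t=1,\dots,\tau-1$, draw an independent copy $C_t$ of $C$, compute $v_t=x(C_t\cup\bar S_t)$, and put $S_{t+1}=S_t\cup F(v_t)$.

**C3:** Return $S=S_\tau$. □

**Theorem 6.1.** The set $S$ is independent of $C$ and has at most $mL$ elements. With probability at least $1-\delta/3$, we have $x(C\cup\bar S)=x(C)$.

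*Proof:* The first sentence is immediate. For the second, imagine that C2 runs for $L$ rounds. Call round $t$ *open* if $F(v_t)\not\subseteq S_t$, and *lucky* if it is open and $F(v_t)\subseteq C_t$.

Condition on the earlier rounds and on $C_t\cap S_t$. This determines $v_t$, and $F(v_t)\cap S_t\subseteq C_t$. The remaining members of $F(v_t)$ all belong to $C_t$ with probability at least $p^m$. Hence
$$\mathbb E[\#\text{lucky}]\ge p^m\,\mathbb E[\#\text{open}].$$

In a lucky round, $x(C_t)=v_t$ by (2.1). Different open rounds have different $v_t$, since $F(v_t)$ is contained in all later sets $S_{t'}$. So the number of lucky rounds is at most the number of distinct values among $x(C_1),\dots,x(C_L)$. By Theorem 4.1(a),
$$\mathbb E[\#\text{lucky}]\le\sum_v\min(1,L\pi(v))\le\sqrt L\sum_v\sqrt{\pi(v)}\le\sqrt L\,(4/p)^{m/2}.$$
Thus round $\tau$ is open with probability at most $(4/p^3)^{m/2}/\sqrt L\le\delta/3$.

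The pairs $(S,C)$ and $(S_\tau,C_\tau)$ have the same distribution. Therefore $F(x(C\cup\bar S))\subseteq S$ with probability at least $1-\delta/3$. In that event these fractional coordinates lie in $C$, and (2.1) finishes the proof. □

**Theorem 6.2.** Let $A,b,c$ be arbitrary, let $C$ obey (1.4), and let $0<\delta\le1/2$. There is a randomized algorithm that solves at most

$$\exp\Big(O\Big(m\Lambda+\frac\Lambda p\ln\frac\Lambda p\Big)\Big) \tag{6.2}$$

LPs and, with probability at least $1-\delta$, returns an optimum of $P(C)$ or correctly reports infeasibility. The probability is over $C$ and the choices of the algorithm. The running time is (6.2) times a polynomial in the input length.

*Proof:* Run CORE, computing each $v_t$ by ENUM$(S_t,\delta/(3L))$. Then compute $x(C\cup\bar S)$ in the same way. ENUM returns a vertex or $\bot$, so $s=mL$ is valid even if errors occur.

In the exact process, conditionally on $S_t$, the set $C_t\cup\bar S_t$ obeys (1.4), with probability one outside $S_t$. The same holds for $C\cup\bar S$, given $S$. There are at most $L$ calls, so the implementation departs from the exact process with probability at most $\delta/3$. With Theorem 6.1, the total error is at most $2\delta/3$.

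Finally, $\ln s=O(\Lambda)$, and the value of $k$ in (5.1) is $O(\Lambda/p)$. Theorem 5.1 gives (6.2). □

## 7. Branch-and-Bound Trees of Single-Exponential Size

The algorithm of Theorem 6.2 does not certify its answer. We now construct a tree that does. We branch until the fixed variables, if a few of them were made continuous, could compensate for rounding any $m$ of the free integer variables. A leaf with LP value above $z(C)$ would then make $C$ fragile.

Let $S$, $s$ and $\delta$ be as in Section 5. Assume $I\neq\emptyset$, since otherwise the root suffices. For $j\in I$, put $\hat a_j=(a_j,c_j)\in\mathbb R^{m+1}$, and let $E$ be the span of these vectors. For each linear hyperplane of $E$ spanned by some of them, choose two opposite nonzero normals in $E$. (If $\dim E=1$, the hyperplane is $\{0\}$.) The normals form a set $U$ with $|U|\le2s^m$. Put

$$r=\lceil\log_2(2/\delta)\rceil,\qquad D=\frac8\varepsilon\big(m+\ln(2r|U|)\big), \tag{7.1}$$

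where $\varepsilon$ is given by (4.2).

At each node, define
$$\|u\|=\max\{|u\hat a_j|: j\in I\text{ is not yet fixed}\},$$
the empty maximum being zero. This quantity does not increase along a path. Each $u\in U$ also carries a score $\ell(u)$ and a weight $w(u)$, equal to 0 and 1 at the root. Call $u$ *active* if $\|u\|>0$ and $\ell(u)<D$.

**Algorithm TREE$(S,\delta)$**

Apply the following steps at each node, starting from the root.

**T1:** If no $u$ is active, make the node a leaf and solve its LP.

**T2:** Otherwise, branch on a free $j\in I$ that maximizes
$$\sum_{u\text{ active}}w(u)\,|u\hat a_j|/\|u\|. \tag{7.2}$$

**T3:** For the child $x_j=y_j$, put $g_j=(1-2y_j)\hat a_j$. For each active $u$, let $t_j(u)=\max(ug_j,0)/\|u\|$, using $\|u\|$ at the parent. In the child, add $t_j(u)$ to $\ell(u)$ and multiply $w(u)$ by $1-t_j(u)/2$. For inactive $u$, put $t_j(u)=0$. □

The chosen variable need not be fractional at the node. The weights follow the weighted majority method [16], and the proof uses the maximum-volume basis argument familiar from barycentric spanners [1].

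**Theorem 7.1.** TREE generates at most $\exp(O(m^3rp^{-1}\ln s\,\ln(rs)))$ nodes. Under (1.4), it solves $P(C)$ with probability at least $1-\delta$.

*Proof:* (a) Size. Let $\Omega$ be the total weight of the active vectors at an internal node. Among the free $\hat a_j$, choose a basis of their span with maximum volume. By Cramer's rule, every free $\hat a_j$ is a combination of this basis with coefficients in $[-1,1]$. Hence the sum of $|u\hat a_j|$ over the basis is at least $\|u\|$, for every $u$. The maximum in (7.2) is therefore at least $\Omega/(m+1)$.

For an active $u$, the values of $t_j(u)$ in the two children add up to $|u\hat a_j|/\|u\|$. Inactive vectors never become active again. So both children have active weight at most $\Omega$, and one of them has active weight at most
$$\Big(1-\frac1{4(m+1)}\Big)\Omega.$$
Call one such child *light*.

Since $1-t/2\ge2^{-t}$ on $[0,1]$, every active vector has weight above $2^{-D}$. The root has active weight at most $|U|$. A path to an internal node consequently contains at most
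$$G=4(m+1)(D+\ln|U|)$$
light children. The path has length less than $s$, and it is determined by its length and the positions of the light children. Thus there are at most $s^{G+1}$ internal nodes. Substituting (7.1) gives the stated bound.

(b) Correctness. Fix $C$, and suppose that a leaf has an LP optimum $v$ with $cv>z(C)$. We show that $C$ is fragile. Theorem 4.2 then completes the proof, because $2^{1-r}\le\delta$.

Let $T$ be the set of variables fixed at this leaf, with values $y_j$, and evaluate $\|u\|$ at the leaf. The point $v$ is a vertex of $Q$, and its fractional coordinates are free. So the vector
$$e=\sum_{j\in F(v)\cap I}v_j\hat a_j$$
satisfies $ue\le m\|u\|$ for all $u\in U$. Draw $R$ as in Section 4, and put
$$\psi(u)=\sum_{j\in R\cap T}\max(ug_j,0).$$

If $u\in U$ has $\|u\|=0$, then $ue\le\psi(u)$ trivially. Otherwise $\sum_{j\in T}t_j(u)=\ell(u)\ge D$, because $u$ is inactive. By (5.2), the sum $\sum_{j\in R\cap T}t_j(u)$ is at least $m$, except with probability at most $e^{-\varepsilon D/8}\le1/(2r|U|)$. Also $\max(ug_j,0)\ge t_j(u)\|u\|$, since $\|u\|$ does not increase along the path. Hence, with probability at least $1-1/(2r)$,

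$$ue\le\psi(u)\quad\text{for all }u\in U. \tag{7.3}$$

The hyperplanes $\{u:u\hat a_j=0\}$, $j\in I$, divide $E$ into pointed cones whose extreme rays are generated by members of $U$. On each cone $\psi$ is linear. Thus (7.3) extends to all $u\in E$. Since $\psi$ is the support function of the sum of the segments $[0,g_j]$, $j\in R\cap T$, the separation theorem gives
$$e=\sum_{j\in R\cap T}\beta_jg_j\quad\text{with }0\le\beta_j\le1.$$

Now modify $v$. Set its coordinates in $F(v)\cap I$ to zero, and replace $y_j$ by $y_j+(1-2y_j)\beta_j$ for $j\in R\cap T$. The vector $(Av,cv)$ changes by $-e+\sum\beta_jg_j=0$. The new point is feasible in $P(C\cup R)$, so $z(C\cup R)\ge cv>z(C)$. Therefore $C$ is fragile. □

**Theorem 7.2.** Let $A,b,c$ be arbitrary, let $C$ obey (1.4), and let $0<\delta\le1/2$. There is a randomized algorithm that constructs a branch-and-bound tree with at most

$$\exp\Big(O\Big(\frac{m^3\Lambda^2}{p}\ln\frac2\delta\Big)\Big) \tag{7.4}$$

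nodes, which solves $P(C)$ with probability at least $1-\delta$. Its running time is (7.4) times a polynomial in the input length.

*Proof:* Compute $S$ as in Theorem 6.2, and apply TREE$(S,\delta/3)$ to $P(C\cup\bar S)$. There are three possible failures: an error in the implementation of CORE, the event $x(C\cup\bar S)\ne x(C)$, and a failure of TREE. Each contributes at most $\delta/3$. If none occurs, the tree branches only on members of $I$, and all its leaves have value at most $z(C\cup\bar S)=z(C)$.

The size bound follows from $\ln(rs)=O(\Lambda)$. The cost (6.2) and the work of maintaining $U$ are absorbed in (7.4). □

Success can be checked: the best leaf LP must be infeasible or have an optimum satisfying (1.3).

## 8. Lower Bounds

The first bound is unconditional and adapts Jeroslow's example [15].

**Theorem 8.1.** For every $m\ge1$ and $p\le1/30$, there are data such that, with all $p_j=p$ and with probability at least $4/5$, every tree solving $P(C)$ has $2^{\Omega(m/p)}$ leaves.

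*Proof:* Let $h\ge1$ be the largest integer with $2h+1\le1/(10p)$. Take $m$ disjoint blocks of $2h+1$ variables. Maximize the sum of all variables, subject to each block having sum at most $h+1/2$. Call a block *pure* if it avoids $C$. Each block is pure with probability at least $9/10$. By Markov's inequality, at least $m/2$ blocks are pure with probability at least $4/5$.

An optimal solution has exactly $h$ ones in each pure block, in arbitrary positions. The leaf containing it must fix all its zeros in those blocks, since otherwise one of them could be raised to $1/2$. Different choices of the ones therefore need different leaves, and there are at least $\binom{2h+1}h^{m/2}\ge2^{hm/2}$ choices. □

The second bound applies to all algorithms. The *randomized exponential time hypothesis* asserts that, for some $\gamma>0$, 3-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{\gamma N})$. By the sparsification lemma [13] and the linear-size reduction to one-in-three satisfiability, it implies the same assertion for 0-1 solvability of $O(N)$ linear equations in $N$ variables with bounded integer coefficients.

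**Theorem 8.2.** Assume this hypothesis, and fix an integer $\alpha\ge1$. For some $\kappa>0$, no algorithm with running time $2^{\kappa m/p}$ times a polynomial in the input length decides feasibility of $P(C)$ with probability at least $9/10$ for all integer data with $p_j=p=m^{-\alpha}$.

*Proof:* Take a system of equations as above. Add two copies of each variable, with equations making all three equal. Write the result as $Mx=f$, in $n=3N$ variables. Let $m\ge2$ be least with $(m-1)m^\alpha\ge60N$. Then $m/p=O(N)$.

Choose a matrix $\Gamma$ with $m-1$ rows and independent entries uniform in $\{1,\dots,100m3^n\}$. Impose

$$\Gamma(Mx-f)=0. \tag{8.1}$$

These equations amount to $m$ inequalities: each left side is at most zero, and their sum is at least zero. The data have polynomial length and do not depend on $C$.

Fix any set $C$ with $|C|\le m-2$ and any 0-1 assignment outside it. As the remaining coordinates vary, $Mx-f$ stays in a linear subspace of dimension at most $m-1$. The Schwartz–Zippel lemma, applied to a maximal minor, shows that $\Gamma$ is injective on this subspace except with probability at most $1/(100\cdot3^n)$. With probability at least $0.99$, this holds for all such sets and assignments simultaneously.

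For the random set $C$, we have $\mathbb E|C|\le(m-1)/20$, so $|C|\le m-2$ with probability at least $0.95$. The probability that all three copies of some variable lie in $C$ is at most $Np^3\le mp^2/60\le1/60$.

Outside these bad events, every feasible point of $P(C)$ satisfies $Mx=f$. It is then integral, because each triple has an integer member. Conversely, a 0-1 solution of the original system always gives a feasible point. The supposed algorithm would thus decide the original system with probability above $2/3$ in time $2^{O(\kappa N)}\mathrm{poly}(N)$. This is impossible for small $\kappa$. □

For these values of $p$ and fixed $\delta$, the upper bound (6.2) is $\exp(O((m/p)\ln^2m))$.

## 9. The Multiple-Choice Knapsack Instances of Type C

A type C instance of [12] has $n$ groups of two items and capacity $150n+70$. Each item may be taken in any amount in $[0,1]$, but at most one item of a group may be used. Group $i$ has weights $a_{i1}=200$ and $a_{i2}=100$, and profits
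$$c_{i2}=\max(1000+100t_i,0),\qquad c_{i1}=c_{i2}+100\max(t_i,0).$$
The $t_i$ are independent normal variables with mean 20 and standard deviation $\sigma\in\{5,10\}$. Exponential growth was suggested by the experiments for $\sigma=5$. These instances do not literally obey (1.4), but the argument of Section 3 can be adapted.

In the LP relaxation, a group with $t_i>0$ contributes two segments of weight 100. The first has slope (profit per unit weight) $t_i+10$. We call it *continuous*, because taking part of it means taking part of item 2. The second has slope $t_i$. We call it *discrete*, because taking part of it mixes the two items. Groups with $t_i\le0$ have slopes at most 10.

The LP takes segments in decreasing order of slope and splits the last one. If the split segment is discrete, the algorithm of [12] branches by $x_{i1}=0$ or $x_{i2}=0$ in its group.

Let $\varphi$ be the density of $t_i$. Define $\lambda^*$ and $\rho$ by

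$$\Pr[t_i>\lambda^*]+\Pr[t_i+10>\lambda^*]=\frac32,\qquad\rho=\frac{\varphi(\lambda^*-10)}{\varphi(\lambda^*)+\varphi(\lambda^*-10)}. \tag{9.1}$$

Numerically, $(\lambda^*,\rho)\approx(19.7,\,0.11)$ for $\sigma=5$, and $(17.4,\,0.32)$ for $\sigma=10$.

**Theorem 9.1.** Let $B_n$ be the number of distinct groups on which this algorithm branches under best-bound search. Its tree has fewer than $2^{B_n+1}$ nodes, and for every fixed $k$,
$$\limsup_{n\to\infty}\Pr[B_n\ge k]\le(1-\rho)^k.$$

*Proof:* No path branches twice on a group, which gives the node bound.

Fix $0<\omega<1$, and let $J=(\lambda^*-\omega,\lambda^*+\omega)$. A group has at most one slope in $J$. Condition on the following information:

- which groups have a slope in $J$, and the values of these $N$ slopes;
- the number $N_c$ of these segments that are continuous;
- all data of the other groups.

This determines the total weight of the segments above $J$. Indeed, a group meeting $J$ has a segment above $J$ exactly when its segment in $J$ is discrete. By (9.1) and the law of large numbers, with probability tending to one the split segment at the root lies in $J$, with more than $k$ segments of $J$ on either side. This event is determined by the conditioning, and we assume it. Also, $N_c/N$ converges in probability to a number $\rho_\omega$, and $\rho_\omega\to\rho$ as $\omega\to0$.

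Consider branching on a discrete segment in $J$. Setting $x_{i1}=0$ deletes that segment. Setting $x_{i2}=0$ replaces the group by one segment of weight 200 and slope $t_i+5$, which lies above $J$. This has the same effect as forcing the discrete segment to be taken in full.

As long as at most $k$ groups have been used, every split therefore stays in $J$. Moreover, the conditioning and the branching decisions determine the split segment of each node, and its LP value up to an additive constant common to all nodes. We can thus run best-bound search while revealing the type of a segment only when it is first split at a selected node. If it is continuous, the search ends.

Given the slopes alone, the types are independent, with odds $\varphi(\beta-10)/\varphi(\beta)$ of being continuous at slope $\beta$. Let $\chi_\omega$ be the infimum of the ratio of two such odds on $J$, so that $\chi_\omega\to1$ as $\omega\to0$. Now condition also on $N_c$ and on all revealed segments being discrete. Exchanging the types of two unrevealed segments shows that the probability of one being continuous is at least $\chi_\omega$ times that of the other. Averaging over the other segment, each is continuous with probability at least $\chi_\omega N_c/N$.

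Consequently $\limsup_n\Pr[B_n\ge k]\le(1-\chi_\omega\rho_\omega)^k$. Let $\omega\to0$. Pruning by rounded solutions, as used in [12], can only end a best-bound search sooner. □

The theorem concerns the distribution of best-bound trees, whereas the main experiment of [12] reports averages for depth-first search. It does suggest a reason for the observed sensitivity to $\sigma$: the resulting bound on the tree size is $2^{O(1/\rho)}$, and $1/\rho$ roughly triples when $\sigma$ is halved from 10 to 5.

## 10. Conclusion

For a mixed 0-1 program with a fixed number of rows, any fixed positive density of randomly placed continuous variables makes the number of LPs needed for exact solution bounded in probability. This holds uniformly over the number of variables and over all coefficients. Under the randomized exponential time hypothesis, $m/p$ is the correct exponent up to logarithmic factors when $p=m^{-\alpha}$ for a fixed integer $\alpha\ge1$.

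Two gaps remain. We do not know whether the term $m^2$ in the exponent of Theorem 6.2 is needed for constant $p$, or whether the exponent for branch-and-bound trees can be reduced from $\tilde O(m^5/p)$ to $\tilde O(m/p)$. Extensions to general integer variables and to multiple-choice groups with several rows are also left open.
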